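# Parallel sums of strongly representable multifunctions and common support functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the Banach space $E$ embed isomorphically in a space with the point of continuity property, in an $L$–embedded space (such as $L^1$), or in a Banach lattice not containing $c_0$. Under an interiority condition, the parallel sum of finitely many strongly representable multifunctions on $E$ has exactly one maximally monotone extension, namely its weak$\times$norm closure. Any countable family of nonempty bounded closed convex subsets of $E$ has a dense set of common support functionals. In the other direction, we construct a Banach space that contains an antiproximinal bounded closed convex body but no copy of $c_0$.

## 0. Introduction

Marques Alves and Svaiter proved in [10] that strongly representable multifunctions are maximally monotone, and Simons developed a calculus for them in [14]. For sums, this calculus works in every Banach space. For the parallel sum $S\parallel T=(S^{-1}+T^{-1})^{-1}$, it produces a possibly larger multifunction, in which a point of $E$ may be split into two pieces lying in $E^{**}$. We call this the *relaxed parallel sum*. To recover $S\parallel T$ itself, [14, Theorem 15(c)] assumes that one of the pieces always lies in $E$, which is a form of weak compactness. Related results appear in [5] and [15, Section 9]. This paper studies the parallel sum when that assumption is removed.

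Even the question whether $S\parallel T$ has nonempty graph is substantial, since it asks whether the ranges of $S$ and $T$ meet. The corresponding question for normal cones is classical: must two bounded closed convex sets have a nonzero support functional in common? If one set is the unit ball, a negative answer means that the other is *antiproximinal*, that is, no point outside it has a nearest point in it.

Edelstein and Thompson [8] found such a set in $c_0$. Borwein, Jiménez-Sevilla and Moreno [4] proved that every separable space containing $c_0$ has two equivalent norms with no common nonzero norm–attaining functional, and that no space with the convex point of continuity property has such a pair. The space $L^1[0,1]$ falls under neither result. Moreover, its norm–attaining functionals form a set of the first category, so one cannot simply intersect residual subsets of the dual.

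In Section 1, we define the two parallel sums of a finite family of strongly representable multifunctions, with linear maps inserted as in [14]. In Section 2, we introduce a fragmentation property, (AF). Theorem 8 establishes it for subspaces of spaces with the point of continuity property, of $L$–embedded spaces, and of Banach lattices not containing $c_0$. In Section 3, we use the Attouch–Brezis theorem to prove an exchange property of the relaxed parallel sum, valid in every Banach space.

Section 4 contains our first main result, Theorem 14. Suppose that $E$ has (AF), that the interiority condition of Definition 3 holds, and that the linear maps are Tauberian (for instance, identity maps). Then the relaxed parallel sum is both the weak$\times$norm closure of the parallel sum and its only maximally monotone extension. Example 15 shows that, in every nonreflexive space, the interiority condition cannot be replaced by the qualification condition of [14], nor the weak$\times$norm closure by the norm closure.

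In Section 5, we obtain a Bishop–Phelps theorem for countably many sets at once in spaces with (AF). In particular, *no equivalent norm on $L^1$ admits a nonempty bounded closed convex antiproximinal set*. We also prove that a Banach lattice satisfies the parallel sum theorem exactly when it does not contain $c_0$.

In Section 6, we show that this last equivalence fails for general Banach spaces. Our second main result, Theorem 23, gives *a separable Banach space that contains an antiproximinal bounded closed convex body but no copy of $c_0$*. All the earlier examples of such bodies known to us lie in spaces containing $c_0$.

## 1. The parallel sum and the relaxed parallel sum

All Banach spaces are real and nonzero, and we follow the notation of [14]. Thus $\mathcal{PCLSC}(E)$ is the set of proper convex lower semicontinuous functions on $E$, $\mathbb I_C$ is an indicator function, $B^{\mathbf T}$ is an adjoint, and $\pi_{E^*}(x,x^*)=x^*$. The graph and range of $S$ are $\mathcal G(S)$ and $\mathcal R(S)$.

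We write $U_E$ for the closed unit ball, $\widehat x$ for the image of $x$ in $E^{**}$, and $\widetilde A$ or $A^\sim$ for the weak$^*$ closure of $\widehat A$. Recall that, for $k\in\mathcal{PCLSC}(E)$, the epigraph of $k^{**}$ is the weak$^*$ closure of the epigraph of $k$.

A function $f\in\mathcal{PCLSC}(E\times E^*)$ is *strongly representative* if $f(x,x^*)\ge\langle x,x^*\rangle$ on $E\times E^*$ and $f^*(x^*,x^{**})\ge\langle x^*,x^{**}\rangle$ on $E^*\times E^{**}$. The sets on which equality holds are the graphs of $\mathcal Mf\colon E\rightrightarrows E^*$ and $\mathcal Mf^*\colon E^*\rightrightarrows E^{**}$. Multifunctions of the form $\mathcal Mf$ are *strongly representable*. For $k\in\mathcal{PCLSC}(E)$, we always represent $\partial k$ by $f(x,x^*)=k(x)+k^*(x^*)$, in which case $\mathcal Mf^*=\partial k^*$.

We need two known results. The first is the Attouch–Brezis theorem [2].

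**Theorem 1.** *Let $\sigma,\tau\in\mathcal{PCLSC}(E)$, $\sigma+\tau\ge0$, and $\bigcup_{\lambda>0}\lambda[\operatorname{dom}\sigma-\operatorname{dom}\tau]$ be a closed subspace. Then $\sigma^*(z^*)+\tau^*(-z^*)\le0$ for some $z^*\in E^*$.*

In the second, (a)–(c) come from [10] (see also [14, Theorem 13, Lemma 14, Theorem 18 and Corollary 19]), and (d) comes from [14, Theorem 8(b)].

**Theorem 2.** *Let $f$ be strongly representative on $E\times E^*$.*

(a) *$\mathcal Mf$ is maximally monotone.*

(b) *$x^*\in(\mathcal Mf)x$ if, and only if, $\widehat x\in(\mathcal Mf^*)x^*$.*

(c) *If $\alpha>0$ and $f(x,x^*)<\langle x,x^*\rangle+\alpha^2$, then there exists $(w,w^*)\in\mathcal G(\mathcal Mf)$ with $\|w-x\|<\alpha$ and $\|w^*-x^*\|<\alpha$. Further, $\pi_{E^*}\operatorname{dom}f\subset\overline{\mathcal R(\mathcal Mf)}$.*

(d) *Let $g$ be strongly representative on $F\times F^*$, $B\in L(F,E)$, and $\pi_{F^*}\operatorname{dom}g-B^{\mathbf T}(\pi_{E^*}\operatorname{dom}f)$ be a neighborhood of $0$. Then the lower semicontinuous envelope $h$ of $(x,x^*)\mapsto\inf_y[f(x-By,x^*)+g(y,B^{\mathbf T}x^*)]$ is strongly representative, and*
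$$h^*(x^*,x^{**})=\min_{y^{**}\in F^{**}}\big[f^*(x^*,x^{**}-B^{\mathbf{TT}}y^{**})+g^*(B^{\mathbf T}x^*,y^{**})\big].$$

**Definition 3.** A *parallel system* on $E$ consists of Banach spaces $F_i$, maps $B_i\in L(F_i,E)$ and strongly representative functions $g_i$ on $F_i\times F_i^*$ $(1\le i\le m)$ such that
$$O:=\big\{x^*\in E^*\colon\ B_i^{\mathbf T}x^*\in\operatorname{int}\pi_{F_i^*}\operatorname{dom}g_i\text{ for all }i\big\}\ne\emptyset.$$
Its *parallel sum* is $Q:=\big(\sum_iB_i(\mathcal Mg_i)^{-1}B_i^{\mathbf T}\big)^{-1}$. Its *relaxed parallel sum* $P\colon E\rightrightarrows E^*$ is defined by declaring that $x^*\in Px$ when there exist
$$y_i^{**}\in(\mathcal Mg_i^*)B_i^{\mathbf T}x^*\quad(1\le i\le m)\qquad\text{such that}\qquad\widehat x=\textstyle\sum_iB_i^{\mathbf{TT}}y_i^{**}.\tag{3.1}$$
By Theorem 2(b), $x^*\in Qx$ exactly when (3.1) holds with every $y_i^{**}\in\widehat{F_i}$.

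Suppose that the $B_i$ are identity maps. Then $Q=\mathcal Mg_1\parallel\dots\parallel\mathcal Mg_m$, and $O$ contains $\bigcap_i\operatorname{int}\operatorname{conv}\mathcal R(\mathcal Mg_i)$. For subdifferentials $\partial k_i$, we have $O=\bigcap_i\operatorname{int}\operatorname{dom}k_i^*$. For multifunctions with bounded domains, we obtain $O=E^*$ by using their Fitzpatrick functions, which are strongly representative by [11, Theorem 2.5].

**Lemma 4.** *For every parallel system, there is a strongly representative function $h$ such that $\mathcal Mh=P$ and, for all $y_i\in F_i$ and $x^*\in E^*$,*
$$h\big(\textstyle\sum_iB_iy_i,x^*\big)\le\sum_ig_i(y_i,B_i^{\mathbf T}x^*).\tag{4.1}$$
*In particular, $O\subset\operatorname{int}\pi_{E^*}\operatorname{dom}h$.*

**Proof.** The function $h_0(x,x^*):=\mathbb I_{\{0\}}(x)$ is strongly representative. Obtain $h_i$ by applying Theorem 2(d) to $h_{i-1}$, $g_i$ and $B_i$. This is permissible because, inductively, $O\subset\pi_{E^*}\operatorname{dom}h_{i-1}$. Then $h:=h_m$ satisfies (4.1), and
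$$h^*(x^*,x^{**})=\min\big\{\textstyle\sum_ig_i^*(B_i^{\mathbf T}x^*,y_i^{**})\colon\ \sum_iB_i^{\mathbf{TT}}y_i^{**}=x^{**}\big\}.$$
The $i$th summand is at least $\langle B_i^{\mathbf T}x^*,y_i^{**}\rangle$, and these lower bounds add up to $\langle x^*,x^{**}\rangle$. Thus $\widehat x\in(\mathcal Mh^*)x^*$ is equivalent to (3.1), and Theorem 2(b) gives $\mathcal Mh=P$. $\square$

**Lemma 5.** *Let $h$ be strongly representative on $E\times E^*$, with $\operatorname{int}\pi_{E^*}\operatorname{dom}h\ne\emptyset$. Then every $(v,v^*)\in E\times E^*$ has a weak$\times$norm neighborhood that meets $\mathcal G(\mathcal Mh)$ in a bounded set.*

**Proof.** Fix $z^*\in\operatorname{int}\pi_{E^*}\operatorname{dom}h$. If the assertion fails, there exist $(x_n,x_n^*)\in\mathcal G(\mathcal Mh)$ with $x_n^*\to v^*$, $\|x_n\|\to\infty$ and $\sup_n\langle x_n,v^*-z^*\rangle<\infty$.

For each sufficiently small $e^*\in E^*$, choose $b$ with $h(b,z^*+e^*)<\infty$. Theorem 2(b) and the Fenchel–Young inequality give
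$$\langle b,x_n^*\rangle+\langle x_n,z^*+e^*\rangle-h(b,z^*+e^*)\le\langle x_n,x_n^*\rangle.$$
Hence $\sup_n\langle x_n/\lambda_n,e^*\rangle<\infty$, where $\lambda_n:=1+\|x_n\|\,\|x_n^*-v^*\|$. By the uniform boundedness theorem, $(x_n/\lambda_n)$ is bounded. This is impossible, since $\lambda_n/\|x_n\|\to0$. $\square$

## 2. Admissible functions and property (AF)

We first describe a way of approaching a point of $E^{**}$ through convex subsets of $E$. It is a variant of convergence in Simons's topology $\mathcal T_{\mathcal{CLB}}$ (see [13]).

**Lemma 6.** *Let $B\in L(F,E)$, let $A_1\subset F$ and $A_2\subset E$ be convex, and let $\varepsilon>0$. If $v^{**}\in\widetilde{A_1}$ and $B^{\mathbf{TT}}v^{**}\in\widetilde{A_2}$, then $v^{**}\in\big(A_1\cap B^{-1}(A_2+\varepsilon U_E)\big)^\sim$.*

**Proof.** Let $V$ be a convex weak$^*$ open neighborhood of $v^{**}$, and put $A_3:=\{a\in A_1\colon\widehat a\in V\}$. Then $B^{\mathbf{TT}}v^{**}\in(BA_3)^\sim\cap\widetilde{A_2}$. So $0$ is in the weak closure of the convex set $BA_3-A_2$, and therefore in its norm closure. Thus $Ba\in A_2+\varepsilon U_E$ for some $a\in A_3$. $\square$

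Fix $u^{**}\in E^{**}$. By Lemma 6 with $B$ the identity, the sets
$$A+\varepsilon U_E\qquad(A\text{ convex},\ u^{**}\in\widetilde A,\ \varepsilon>0)$$
form a base for a filter $\mathcal F(u^{**})$ on $E$. Taking slabs and balls for $A$, and using Goldstine's theorem and the weak$^*$ lower semicontinuity of the norm, we see that, along this filter,
$$\widehat a\to u^{**}\ \text{ weak}^*\qquad\text{and}\qquad\|a-v\|\to\|u^{**}-\widehat v\|\quad\text{for all }v\in E.\tag{6.1}$$

**Definition 7.** A Lipschitz function $\varphi\colon E\to\mathbb R$ is *admissible* if, for all $x\in E$ and $u^{**}\in E^{**}$,
$$\liminf_a\,\liminf_{a'}\ \varphi(x+a-a')\ge\varphi(x),$$
where both limits are taken along $\mathcal F(u^{**})$. We say that $E$ has *property* (AF), for "admissible fragmentation", if, for every nonempty bounded $K\subset E$ and every $\varepsilon>0$, there is an admissible $\varphi$ such that $K\cap\{\varphi>0\}$ is nonempty and has diameter at most $\varepsilon$.

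Admissibility is preserved by adding constants and by taking finite minima. By (6.1), the functions $\delta-\max_{j\le r}|\langle\cdot-x_0,z_j^*\rangle|$ are admissible.

Recall that $E$ has the *point of continuity property* if every nonempty bounded subset has nonempty relatively weakly open subsets of arbitrarily small diameter. This follows from the Radon–Nikodým property. Recall also that $E$ is *$L$–embedded* if $E^{**}=\widehat E\oplus_1E_s$ for some subspace $E_s$. All preduals of von Neumann algebras and all spaces $L^1(\mu)$ are $L$–embedded [9, Chapter IV]. So the next theorem applies to $L^1$, to spaces of measures, and to $W^{1,1}$ and $BV$.

**Theorem 8.** *A Banach space has* (AF) *if it is isomorphic to a subspace of a space $E$ satisfying one of the following conditions:*

(a) *$E$ has the point of continuity property;*

(b) *$E$ is $L$–embedded;*

(c) *$E$ is a Banach lattice with no subspace isomorphic to $c_0$.*

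**Proof.** Let $B\in L(F,E)$. By Lemma 6, inverse images under $B$ of members of $\mathcal F(B^{\mathbf{TT}}v^{**})$ belong to $\mathcal F(v^{**})$. Thus $\varphi\circ B$ is admissible whenever $\varphi$ is, and it suffices to treat $E$ itself. Case (a) follows from the remarks after Definition 7.

(b) Write $u^{**}=\widehat u+u_s$ with $u_s\in E_s$. Two applications of (6.1) give
$$\lim_a\lim_{a'}\|x+a-a'\|=\lim_a\|x+a-u\|+\|u_s\|=\|x\|+2\|u_s\|.$$
Consequently, $x\mapsto\|x\|-\|x-x_0\|$ is admissible for every $x_0$.

Let $K$ be nonempty and bounded. Ekeland's variational principle provides $x_0\in\overline K$ such that $\|x\|\le\|x_0\|+\frac12\|x-x_0\|$ on $K$. Put
$$\varphi(x):=\|x\|-\|x-x_0\|-\|x_0\|+\varepsilon/4.$$
Then $\varphi(x_0)>0$, so $K\cap\{\varphi>0\}$ is nonempty. Each of its points lies within $\varepsilon/2$ of $x_0$.

(c) We use the following facts from [1, Theorems 4.60 and 4.18]. Norm bounded increasing sequences in $E$ converge, and $\widehat E$ is a projection band in $E^{**}$. Further, for $e\ge0$ and $\varepsilon>0$, there is $e^*\ge0$ such that $\langle e,(|x^*|-e^*)^+\rangle\le\varepsilon$ for all $x^*\in U_{E^*}$. For this $e^*$,
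$$0\le y\le e\quad\Longrightarrow\quad\|y\|\le\varepsilon+\langle y,e^*\rangle.\tag{8.1}$$

The function $p_e(x):=\big\||x|\wedge e\big\|$ is even, subadditive and $1$–Lipschitz. We show that $\eta-p_e(\cdot-x_0)$ is admissible, by an argument in the spirit of Bukhvalov and Lozanovskii [6].

Write $u^{**}=\widehat u+u_s$, with $u_s$ disjoint from $\widehat E$. Since $\langle e^*,|u_s|\wedge\widehat e\,\rangle=0$, the Riesz–Kantorovich formula gives $y^*\in[0,e^*]$ with $\langle y^*,|u_s|\rangle\le\varepsilon$ and $\langle e,e^*-y^*\rangle\le\varepsilon$. Let $A:=\{a\colon\langle|a|,y^*\rangle\le\varepsilon\}$. Its polar is $\varepsilon^{-1}[-y^*,y^*]$, so the bipolar theorem gives $u_s\in\widetilde A$.

For $a\in A$, we have $\langle|a|\wedge e,e^*\rangle\le2\varepsilon$, and hence $p_e(a)\le3\varepsilon$ by (8.1). Therefore $p_e(a-a')\le8\varepsilon$ for all $a,a'$ in the member $u+A+\varepsilon U_E$ of $\mathcal F(u^{**})$. Admissibility now follows from subadditivity.

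Suppose that (AF) fails for $K$. Then there is $\delta>0$ such that each set $\{x\in K\colon p_e(x-x')<\eta\}$, with $x'\in K$, $e\ge0$ and $\eta>0$, has diameter greater than $2\delta$. Starting from any $x_0\in K$, we can therefore choose $x_n\in K$ such that $v_n:=x_n-x_{n-1}$ and $w_n:=|v_n|\wedge|x_{n-1}-x_0|$ satisfy $\|v_n\|>\delta$ and $\|w_n\|<2^{-n}$. The lattice inequality $|a|+|b|\le|a+b|+2(|a|\wedge|b|)$ gives
$$\sum_{n\le r}|v_n|\le|x_r-x_0|+2\sum_{n\le r}w_n.$$
The left sides form a norm bounded increasing sequence, and so converge. This contradicts $\|v_n\|>\delta$. $\square$

## 3. An exchange property

The results of this section hold in all Banach spaces. Lemma 9 is related to the "type (ED)" property of [13]. Its advantage is that the second coordinate of the approximating points is prescribed, so it can be used for several functions at once.

**Lemma 9.** *Let $g$ be strongly representative on $F\times F^*$, $y^{**}\in(\mathcal Mg^*)y^*$, $v^*\in\operatorname{int}\pi_{F^*}\operatorname{dom}g$ and $\varepsilon>0$. Put*
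$$y_t^*:=(1-t)y^*+tv^*,\qquad A_t:=\big\{a\in F\colon\ g(a,y_t^*)<\langle a,y_t^*\rangle+\varepsilon\big\}.$$
*Then $y^{**}\in(A_t+\varepsilon U_F)^\sim$ for all sufficiently small $t>0$.*

**Proof.** We begin as in [14, Lemma 14]. For $(z^*,z^{**})\in\operatorname{dom}g^*$ and $\lambda\in\,]0,1[$,
$$\big\langle y^*+\lambda(z^*-y^*),\,y^{**}+\lambda(z^{**}-y^{**})\big\rangle\le(1-\lambda)\langle y^*,y^{**}\rangle+\lambda g^*(z^*,z^{**}).$$
Subtract $\langle y^*,y^{**}\rangle$, divide by $\lambda$, let $\lambda\to0$, and take the supremum over $(z^*,z^{**})$. The result is
$$g^{**}(y^{**},\widehat{y^*})\le\langle y^*,y^{**}\rangle.$$
In particular, $y^*$ is in the weak closure, hence the norm closure, of $\pi_{F^*}\operatorname{dom}g$. So $y_t^*$ is interior to this set for $0<t<1$.

Choose $b$ with $g(b,v^*)<\infty$, and put $y_t^{**}:=(1-t)y^{**}+t\widehat b$. For small $t>0$, we have $\|y_t^{**}-y^{**}\|\le\varepsilon$ and, by convexity,
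$$g^{**}(y_t^{**},\widehat{y_t^*})<\langle y_t^*,y_t^{**}\rangle+\varepsilon.\tag{9.1}$$

Fix such a $t$, and let $k:=g(\cdot,y_t^*)\in\mathcal{PCLSC}(F)$. Given $z^*\in\operatorname{dom}k^*$, apply Theorem 1 to
$$\sigma(a,a^*):=g(a,a^*)-\langle a,z^*\rangle+k^*(z^*)\qquad\text{and}\qquad\tau:=\mathbb I_{F\times\{y_t^*\}}.$$
We obtain $z^{**}$ with $g^*(z^*,z^{**})-\langle y_t^*,z^{**}\rangle\le k^*(z^*)$. It follows that $\langle z^*,y_t^{**}\rangle-k^*(z^*)\le g^{**}(y_t^{**},\widehat{y_t^*})$.

Taking the supremum over $z^*$ and using (9.1) gives $(k-y_t^*)^{**}(y_t^{**})<\varepsilon$. Hence $y_t^{**}\in\widetilde{A_t}$, and Goldstine's theorem completes the proof. $\square$

**Lemma 10.** *Let $P$ be the relaxed parallel sum of a parallel system, and suppose that (3.1) holds. Fix $i$ and $\eta>0$, and put $u^{**}:=B_i^{\mathbf{TT}}y_i^{**}$. Then there is $A\in\mathcal F(u^{**})$ such that, for all $a,a'\in A$, some $(w,w^*)\in\mathcal G(P)$ satisfies*
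$$\|w-(x+a-a')\|<\eta\qquad\text{and}\qquad\|w^*-x^*\|<\eta.$$

**Proof.** Let $z^*\in O$, $\varepsilon>0$ and $x_t^*:=(1-t)x^*+tz^*$. For $1\le l\le m$, define the convex sets
$$A_l:=\big\{a\in F_l\colon g_l(a,B_l^{\mathbf T}x_t^*)<\langle B_la,x_t^*\rangle+\varepsilon\big\},\qquad C_l:=B_l(A_l+\varepsilon U_{F_l}).$$
By Lemma 9, we can choose $t$ so that $\|x_t^*-x^*\|<\varepsilon$ and $B_l^{\mathbf{TT}}y_l^{**}\in\widetilde{C_l}$ for all $l$. By (3.1), $u^{**}$ also belongs to $\big(x-\sum_{l\ne i}C_l\big)^\sim$. Hence
$$A:=(C_i+\varepsilon U_E)\cap\big(x-\textstyle\sum_{l\ne i}C_l+\varepsilon U_E\big)\in\mathcal F(u^{**}).$$

If $a,a'\in A$, then $x+a-a'\in\sum_lC_l+2\varepsilon U_E$. So $x+a-a'$ lies within $(2+\sum_l\|B_l\|)\varepsilon$ of some $v\in\sum_lB_lA_l$. By (4.1), $h(v,x_t^*)<\langle v,x_t^*\rangle+m\varepsilon$. Theorem 2(c) now gives the result, provided that $\varepsilon$ was chosen small enough. $\square$

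## 4. The parallel sum theorem

The rigid points defined below play the part that points of continuity play in [4].

**Definition 11.** Let $P\colon E\rightrightarrows E^*$. A *cell* is a set
$$V(\varphi,v^*,\rho):=\big\{(w,w^*)\in\mathcal G(P)\colon\ \varphi(w)>0,\ \|w^*-v^*\|<\rho\big\},$$
where $\varphi$ is admissible, $v^*\in E^*$ and $\rho>0$. A point of $\mathcal G(P)$ is *rigid* if it belongs to cells of arbitrarily small diameter. (We use the maximum norm on $E\times E^*$.) Note that rigidity depends only on $P$.

**Lemma 12.** *Let $E$ have* (AF)*, and let $h$ be strongly representative on $E\times E^*$, with $\operatorname{int}\pi_{E^*}\operatorname{dom}h\ne\emptyset$. Then the rigid points are weak$\times$norm dense in $\mathcal G(\mathcal Mh)$.*

**Proof.** By Lemma 5, every nonempty relatively weak$\times$norm open subset of the graph contains a nonempty bounded cell. So it suffices to find a rigid point in such a cell $V=V(\varphi,v^*,\rho)$.

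Let $\varepsilon>0$ and $(w,w^*)\in V$. Put $\psi:=\varphi-\varphi(w)/2$, and choose $0<\rho'<\min\{\varepsilon/2,\ \rho-\|w^*-v^*\|\}$. The graph is norm closed, so the norm closure of the nonempty cell $V(\psi,w^*,\rho')$ lies in $V$. Apply (AF) to the projection of this cell on $E$, obtaining an admissible function $\psi'$. Then $V(\min\{\psi,\psi'\},w^*,\rho')$ is a nonempty cell of diameter at most $\varepsilon$ whose closure lies in $V$.

Repeat this construction with $\varepsilon=1,\frac12,\frac13,\dots$. By completeness, the resulting cells have a common point, which is rigid. $\square$

**Lemma 13.** *Let $P$ be the relaxed parallel sum of a parallel system, and let $(x,x^*)$ be a rigid point of $\mathcal G(P)$. Then every decomposition (3.1) satisfies $B_i^{\mathbf{TT}}y_i^{**}\in\widehat E$ for all $i$.*

**Proof.** Put $u^{**}:=B_i^{\mathbf{TT}}y_i^{**}$, and let $\delta>0$. Choose a cell $V=V(\varphi,v^*,\rho)$ of diameter at most $\delta$ containing $(x,x^*)$. Let $\kappa>0$ be a Lipschitz constant for $\varphi$, and take $A$ from Lemma 10 with
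$$\eta:=\min\big\{\delta,\ \rho-\|x^*-v^*\|,\ \varphi(x)/(2\kappa)\big\}.$$

By admissibility, there exist $a\in A$ and $A'\in\mathcal F(u^{**})$, with $A'\subset A$, such that $\varphi(x+a-a')>\varphi(x)/2$ for all $a'\in A'$. For each such $a'$, the point $(w,w^*)$ supplied by Lemma 10 belongs to $V$. Thus $\|w-x\|\le\delta$, and so $\|a-a'\|\le2\delta$.

Since $u^{**}\in\widetilde{A'}$, it follows that $\|\widehat a-u^{**}\|\le2\delta$. As $\delta$ was arbitrary, $u^{**}\in\widehat E$. $\square$

Recall that $B\in L(F,E)$ is *Tauberian* if $B^{\mathbf{TT}}y^{**}\in\widehat E$ implies $y^{**}\in\widehat F$. Identity maps and isomorphic embeddings are Tauberian.

**Theorem 14.** *Let $E$ have* (AF)*. Let $Q$ and $P$ be the parallel sum and relaxed parallel sum of a parallel system on $E$ in which every $B_i$ is Tauberian. Then:*

(a) *$\mathcal G(P)$ is the weak$\times$norm closure of $\mathcal G(Q)$.*

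(b) *The strongly representable multifunction $P$ is the only maximally monotone extension of $Q$.*

(c) *$O\subset\overline{\mathcal R(Q)}$. In particular, if the $B_i$ are identity maps, then $O\cap\bigcap_i\mathcal R(\mathcal Mg_i)$ is dense in $O$.*

**Proof.** By Lemma 13 and the Tauberian property, every rigid point of $\mathcal G(P)$ belongs to $\mathcal G(Q)$. So Lemmas 4 and 12 show that $\mathcal G(Q)$ is weak$\times$norm dense in $\mathcal G(P)$.

By Lemma 5, a weak$\times$norm convergent net in $\mathcal G(P)$ is eventually bounded, so the duality pairing passes to the limit along it. This has two consequences. First, the limit of such a net is monotonically related to $\mathcal G(P)$, and therefore belongs to $\mathcal G(P)$ by Theorem 2(a). This proves (a). Second, a point monotonically related to $\mathcal G(Q)$ is monotonically related to $\mathcal G(P)$, and therefore belongs to $\mathcal G(P)$. This proves (b).

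Finally, Lemma 4, Theorem 2(c) and (a) give $O\subset\overline{\mathcal R(P)}=\overline{\mathcal R(Q)}$. $\square$

**Example 15.** Let $E$ be any nonreflexive Banach space. By James's theorem, some $z^*\in E^*$ does not attain its norm. We take $m=2$, identity maps, and the multifunctions $\partial k_1$ and $\partial k_2$, where $k_1:=\mathbb I_{U_E}$.

(a) If $k_2:=z^*$, then $\mathcal G(Q)=\emptyset$, although $\operatorname{dom}k_1^*=E^*$. Thus the qualification condition of [14, Theorem 15(b)] cannot replace the condition $O\ne\emptyset$.

(b) If $k_2:=z^*+\mathbb I_{3U_E}$, then $O=E^*$. Since $\partial k_2^*(z^*)=3U_{E^{**}}$, we have $z^*\in P0$. However, $Qx=\emptyset$ whenever $\|x\|<2$. Indeed, $\partial k_2(x-y)=\{z^*\}$ for all $y\in U_E$, while $z^*\notin\mathcal R(\partial k_1)$. So $\mathcal G(Q)$ is not norm dense in $\mathcal G(P)$.

## 5. Common support functionals

For a nonempty bounded closed convex set $C\subset E$, let $\Sigma(C)$ be the set of functionals that attain their supremum on $C$. The Bishop–Phelps theorem [3] says that $\Sigma(C)$ is dense in $E^*$. Because rigid points do not depend on how $P$ is decomposed, we can treat all the summands of a set together.

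**Theorem 16.** *Let $E$ have* (AF)*, and let $K\subset E$ be nonempty, bounded, closed and convex. There is a dense set $\Lambda\subset E^*$ such that $\Lambda\subset\Sigma(C)$ whenever $C$ and $D$ are closed convex sets with $\overline{C+D}=K$.*

**Proof.** Let $\Lambda$ be the set of second coordinates of the rigid points of $\mathcal G(\partial\mathbb I_K)$. It is dense by Lemma 12 and the Bishop–Phelps theorem.

Suppose that $\overline{C+D}=K$. Then $C$ and $D$ are bounded, and $\widetilde C+\widetilde D=\widetilde K$. Also, $\partial\mathbb I_C^*(x^*)$ is the set on which $x^*$ is maximized over $\widetilde C$, and similarly for $D$. So the relaxed parallel sum of $\partial\mathbb I_C$ and $\partial\mathbb I_D$ is $\partial\mathbb I_K$. By Lemma 13, each $x^*\in\Lambda$ is maximized over $\widetilde C$ at a point of $\widetilde C\cap\widehat E=\widehat C$. $\square$

**Corollary 17.** *Let $E$ have* (AF)*; for example, let $E$ be $L^1(\mu)$ with any equivalent norm.*

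(a) *If $C_1,C_2,\dots$ are nonempty bounded closed convex subsets of $E$, then $\bigcap_n\Sigma(C_n)$ is dense in $E^*$.*

(b) *No nonempty bounded closed convex subset of $E$ is antiproximinal.*

(c) *Every element of $E^*$ is the difference of two norm–attaining functionals.*

**Proof.** (a) After scaling, assume that $C_n\subset2^{-n}U_E$. Apply Theorem 16 to the closure of $\sum_nC_n$.

(b) By (a), some $x^*$ of norm $1$ attains its suprema on $C$ and $U_E$, at $c$ and $b$ say. For $c'\in C$, we have $\|c+b-c'\|\ge\langle c+b-c',x^*\rangle\ge1=\|b\|$. So $c+b\notin C$, and $c$ is a nearest point to it.

(c) Given $u^*\in E^*$, apply Theorem 14(c) to $\partial\mathbb I_{U_E}$ and $\partial(\mathbb I_{U_E}+u^*)$. $\square$

**Theorem 18.** *For a Banach lattice $E$, the following conditions are equivalent. In* (c) *and* (d)*, $f$ and $g$ range over all strongly representative functions on $E\times E^*$ with $\operatorname{int}\pi_{E^*}\operatorname{dom}f\cap\operatorname{int}\pi_{E^*}\operatorname{dom}g\ne\emptyset$.*

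(a) *$E$ has no subspace isomorphic to $c_0$.*

(b) *$E$ has* (AF).

(c) *$\mathcal Mf\parallel\mathcal Mg$ always has exactly one maximally monotone extension.*

(d) *$\mathcal Mf\parallel\mathcal Mg$ always has nonempty graph.*

(e) *$\Sigma(C)\cap\Sigma(D)$ is dense for all nonempty bounded closed convex $C,D\subset E$.*

**Proof.** Theorems 8 and 14 give (a)$\Rightarrow$(b)$\Rightarrow$(c), and (c)$\Rightarrow$(d) is clear. Corollary 17 gives (b)$\Rightarrow$(e).

Now suppose that $B\colon c_0\to E$ is an isomorphic embedding, and let $C:=B(U_{c_0})$. Then $x^*\in\Sigma(C)$ exactly when $B^{\mathbf T}x^*$ has finite support. Choose $u^*$ such that $B^{\mathbf T}u^*$ has infinite support. The ranges of $\partial\mathbb I_C$ and $\partial(\mathbb I_C+u^*)$ are disjoint, so (d) fails.

By [8], there are nonempty bounded closed convex $C',D'\subset c_0$ with $\Sigma(C')\cap\Sigma(D')=\{0\}$. Then $\Sigma(BC')\cap\Sigma(BD')=\ker B^{\mathbf T}$, so (e) fails. $\square$

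## 6. An antiproximinal body in a space without $c_0$

In the unit ball of $c_0$, any finite set of points can be moved by a common vector in a sufficiently late coordinate direction. To exclude common support functionals, it is enough to move two points at a time. We shall supply a new vector for each pair of points, and then prove that the resulting space contains no copy of $c_0$.

**Definition 19.** We construct a countable set $\Gamma$ in countably many stages. Each $p\in\Gamma$ has a *direction* in $\mathbb N$, two *parents* $p^{(1)},p^{(2)}\in\Gamma\cup\{0\}$, and signs $\epsilon_1(p)=1$ and $\epsilon_2(p)=\pm1$. Let $e_p$ be the unit vectors of $c_{00}(\Gamma)$, and let $r_n$ be the characteristic function of the set of elements with direction $n$. Put
$$z_0^i:=0,\qquad z_p^i:=z^i_{p^{(i)}}+\epsilon_i(p)e_p\qquad(i=1,2).$$

Initially, only the symbol $0$ is present. At each stage, consider all $q,q'$ already present, all $n\in\mathbb N$ and all $\epsilon=\pm1$ such that
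$$\langle z_q^1,r_n\rangle\le0\qquad\text{and}\qquad\langle\epsilon z^2_{q'},r_n\rangle\le0.$$
For each such quadruple, adjoin a new element $p$ with direction $n$, $p^{(1)}=q$, $p^{(2)}=q'$ and $\epsilon_2(p)=\epsilon$.

Let $V_1:=\{z_p^1\}$ and $V_2:=\{\pm z_p^2\}$, where $p$ ranges over $\Gamma\cup\{0\}$. Let $W$ be the absolutely convex hull of $V_1\cup V_2$. By induction, $r_n$ takes values in $\{0,1\}$ on $V_1$ and in $\{-1,0,1\}$ on $V_2$. By construction:
$$\begin{gathered}\text{if }v_i\in V_i\text{ and }\langle v_i,r_n\rangle\le0\text{ for }i=1,2,\text{ then}\\ v_1+e_p\in V_1\text{ and }v_2+e_p\in V_2\text{ for some }p\text{ with direction }n.\end{gathered}\tag{19.1}$$

An *$i$–path* is a finite sequence $I=(p_1,\dots,p_r)$ in $\Gamma$ with $p_{l-1}=p_l^{(i)}$ for $l\ge2$. A $1$–path contains at most one element with each direction. For $a\colon\Gamma\to\mathbb R$, define
$$\|a\|_*:=\max\Big\{\sup_p|\langle z_p^2,a\rangle|,\ \sup_{I\text{ a }1\text{–path}}\ \sum_{p\in I}|a(p)|\Big\}.$$

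The set $\{\|a\|_*\le1\}$ is absolutely convex and pointwise compact, and it contains the coordinate functionals. Let $Z$ be the completion of $c_{00}(\Gamma)$ under the norm $\|z\|_Z:=\sup\{\langle z,a\rangle\colon\|a\|_*\le1\}$. The bipolar theorem identifies $Z^*$ with $\{a\colon\|a\|_*<\infty\}$, normed by $\|\cdot\|_*$. We have $W\subset U_Z$ and $\|r_n\|_*\le1$, and $r_n\to0$ weak$^*$.

The next lemma is the main step. It replaces a random signed sum of $K$ functionals by a functional that is much smaller than $K$ throughout $W$, while almost preserving the correlation with each sign.

**Lemma 20.** *Let $N\ge17$ be an integer and $\eta>0$. For all sufficiently large $K$, the following holds. If $a_1,\dots,a_K\in U_{Z^*}$ and $s_1,\dots,s_K$ are independent uniform random signs, then there is a $Z^*$–valued function $a$ of these signs such that*
$$\|a\|_*\le2K,\qquad\sup_W|a|\le22K/N,\qquad\big\|\mathbb E[s_ka]-a_k\big\|_*\le\eta\quad(1\le k\le K).$$

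**Proof.** Assume that $K\ge N$. Put $\ell:=K/N$, $\xi:=\sum_ks_ka_k$ and $\omega:=\sum_k|a_k|$. Call $\omega(I):=\sum_{p\in I}\omega(p)$ the *weight* of $I$. Then $|\xi|\le\omega\le K$, and every $1$–path has weight at most $K$.

*Step 1: a cutoff.* Let $\Delta_0$ be the random set of those $p\in\Gamma$ for which $|\langle z_q^i,\xi\rangle|>\ell$ for some $i\in\{1,2\}$ and some $q\in\{p,p^{(i)}\}$. Since $|\langle z_q^i,a_k\rangle|\le1$, Hoeffding's inequality gives
$$\mathbb P(p\in\Delta_0)\le8e^{-K/(2N^2)}.$$

Let $H(p)$ be the union, over $i=1,2$, of the longest $i$–path that ends at $p$ and has weight at most $2K$. This set is not random, and its weight is at most $4K$. For $1\le t\le N$, define
$$\Delta_t:=\Delta_{t-1}\cup\big\{p\colon\ \omega(H(p)\cap\Delta_{t-1})>1\big\}.$$
By Markov's inequality and induction,
$$\mathbb P(p\in\Delta_N)\le\gamma:=8(1+4K)^Ne^{-K/(2N^2)}.$$
Let $\chi(p)$ be the proportion of $t\in\{1,\dots,N\}$ for which $p\notin\Delta_t$. Then $\mathbb E[1-\chi(p)]\le\gamma$.

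Let $I$ be an $i$–path of weight at most $2K$. We claim that
$$\Big|\sum_{p\in I\setminus\Delta_t}\epsilon_i(p)\xi(p)\Big|\le2\ell+1+\omega\big(I\cap(\Delta_t\setminus\Delta_{t-1})\big).$$
We may assume that $I\not\subset\Delta_t$. Let $I'$ be the subpath from the first to the last element of $I\setminus\Delta_t$. Its endpoints are outside $\Delta_0$, so $|\sum_{I'}\epsilon_i\xi|\le2\ell$. Its last element $p$ satisfies $I'\subset H(p)$ and $p\notin\Delta_t$, so $\omega(I'\cap\Delta_{t-1})\le1$. Removing the terms in $I'\cap\Delta_t$ proves the claim.

Averaging over $t$ gives
$$\Big|\sum_I\epsilon_i\chi\xi\Big|\le2\ell+1+2K/N\le5\ell\qquad\text{if }\omega(I)\le2K.\tag{20.1}$$
An arbitrary $i$–path can be cut into subpaths of weight at most $2K$, all but the last having weight greater than $K$. Thus, for every $i$–path,
$$\Big|\sum_I\epsilon_i\chi\xi\Big|\le5\ell+5\omega(I)/N.\tag{20.2}$$

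*Step 2: a correction along the $2$–paths.* Let $\sigma(p):=\langle z_p^2,\xi\rangle$, and let $\overline\sigma(p)$ be its truncation to $[-\ell,\ell]$. Put $\alpha(0):=0$. For $p\in\Gamma$, write $q:=p^{(2)}$ and $\lambda:=\omega(p)/K\in[0,1]$, and define recursively
$$\alpha(p):=(1-\lambda)\alpha(q)+\lambda\overline\sigma(q)+\epsilon_2(p)\chi(p)\xi(p),\qquad a(p):=\epsilon_2(p)\big(\alpha(p)-\alpha(q)\big).$$
Then $\langle z_p^2,a\rangle=\alpha(p)$.

We show that $|\alpha|\le16\ell$. Suppose that $\alpha(p)>6\ell$, and let $(p_1,\dots,p_r)$ be the longest $2$–path ending at $p$ on which $\alpha>6\ell$. Since $\alpha(p_1^{(2)})\le6\ell$, (20.1) applied to the path $(p_1)$ gives $\alpha(p_1)\le11\ell$. For $l\ge2$, we have $\overline\sigma(p_{l-1})-\alpha(p_{l-1})\le-5\ell$, and therefore
$$\alpha(p_l)-\alpha(p_{l-1})\le(\epsilon_2\chi\xi)(p_l)-5\omega(p_l)/N.$$
Summing and using (20.2) gives $\alpha(p)\le16\ell$. The lower bound follows in the same way.

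Consequently, $|a-\chi\xi|\le17\omega/N$ on $\Gamma$. For every $1$–path $I$, this and (20.1) give $|\sum_Ia|\le22\ell$ and $\sum_I|a|\le2K$. This proves the first two estimates.

*Step 3: the correlations.* Put $\beta:=\alpha-\sigma$. With $q$ and $\lambda$ as above,
$$\beta(p)=(1-\lambda)\beta(q)+\lambda\big(\overline\sigma(q)-\sigma(q)\big)-\epsilon_2(p)\big(1-\chi(p)\big)\xi(p).$$
We have $|\sigma|\le K$ and $\mathbb P(|\sigma(q)|>\ell)\le\gamma$. So each of the last two terms has expected absolute value at most $\lambda K\gamma$. Induction gives $\mathbb E|\beta(p)|\le2K\gamma$, and then
$$\mathbb E|a(p)-\xi(p)|=\mathbb E|\beta(p)-\beta(q)|\le4\lambda K\gamma=4\gamma\,\omega(p).$$
Since $\mathbb E[s_ka]-a_k=\mathbb E[s_k(a-\xi)]$ and $\langle z_p^2,a-\xi\rangle=\beta(p)$, these two bounds imply that $\|\mathbb E[s_ka]-a_k\|_*\le4K\gamma$. For fixed $N$, $K\gamma\to0$ as $K\to\infty$. $\square$

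We now apply the interpolation method of Davis, Figiel, Johnson and Pełczyński [7]. Its use to exclude prescribed subspaces is familiar from Neidinger's work [12]. Let $\|\cdot\|_j$ be the equivalent norm on $Z$ given by the gauge of $2^jW+2^{-j}U_Z$, and put
$$X:=\Big\{z\in Z\colon\ \|z\|_X:=\big(\textstyle\sum_{j\ge1}\|z\|_j^2\big)^{1/2}<\infty\Big\}.$$
As the diagonal of an $\ell^2$–sum of separable Banach spaces, $X$ is a separable Banach space. Moreover, $W\subset U_X$ and $\|\cdot\|_Z\le3\|\cdot\|_X$. Thus $(r_n)$ is a weak$^*$ null sequence in $3U_{X^*}$.

**Lemma 21.** *$X$ has no subspace isomorphic to $c_0$.*

**Proof.** Otherwise, there are unit vectors $x_k\in X$ and a constant $M$ such that every finite signed sum of distinct $x_k$ has norm at most $M$.

Suppose that $\|x_k\|_Z\to0$ along a subsequence. Along it, $\|x_k\|_j\to0$ for each $j$, and so $\|y+x_k\|_X^2\to\|y\|_X^2+1$ for each $y\in X$. This produces unbounded finite sums. Hence $\theta:=\inf_k\|x_k\|_Z>0$.

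Choose $a_k\in U_{Z^*}$ with $\langle x_k,a_k\rangle\ge\theta$. Given $j$, $N$ and $\eta$, take $K$ and $a$ from Lemma 20. Since $\|\sum_{k\le K}s_kx_k\|_j\le M$,
$$\theta K\le\mathbb E\Big\langle\sum_{k\le K}s_kx_k,\ a\Big\rangle+3\eta K\le M\Big(2^j\,\frac{22K}N+2^{-j}\,2K\Big)+3\eta K.$$
Divide by $K$. Choosing first $j$ large, then $N$ large and $\eta$ small, gives a contradiction. $\square$

For $i=1,2$, let $C_i$ be the closure in $X$ of $\operatorname{conv}V_i+\frac16U_X$. These are bounded closed convex sets with nonempty interior, and $C_2$ is symmetric.

**Lemma 22.** *Let $x_i^*\in\Sigma(C_i)$ for $i=1,2$, and suppose that $x_1^*+x_2^*=\sum_n\lambda_nr_n$, where $\sum_n|\lambda_n|<\infty$. Then $\lambda_n\le0$ for all sufficiently large $n$.*

**Proof.** Let $x_i^*$ attain its supremum at $c_i$, and take any $n$ so large that $\langle c_i,r_n\rangle<\frac14$ for both $i$. Approximate $c_i$ by $w_i+b_i$, where $b_i\in\frac16U_X$ and $w_i=\sum_{v\in V_i}\mu_i(v)v$ is a convex combination. For a close enough approximation, $\langle w_i,r_n\rangle<\frac34$. Since $r_n$ takes values in $\{-1,0,1\}$ on $V_i$, the set $\{v\colon\langle v,r_n\rangle\le0\}$ has $\mu_i$–mass at least $\frac18$.

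For each pair $(v_1,v_2)$ from these two sets, choose $p(v_1,v_2)$ as in (19.1). Summing over these pairs, put
$$e:=\sum\mu_1(v_1)\mu_2(v_2)\,e_{p(v_1,v_2)}.$$
Then $w_i+e\in\operatorname{conv}V_i$ for both $i$. Also, $\langle e,r_n\rangle\ge\frac1{64}$, and $\langle e,r_{n'}\rangle=0$ for $n'\ne n$. Since $w_i+e+b_i\in C_i$,
$$\lambda_n\langle e,r_n\rangle=\langle e,x_1^*+x_2^*\rangle\le\sum_{i=1}^2\langle c_i-w_i-b_i,x_i^*\rangle.$$
The right side can be made arbitrarily small, so $\lambda_n\le0$. $\square$

The final step is a perturbation of the identity, in the manner of Edelstein and Thompson [8].

**Theorem 23.** *There is a separable Banach space $X$, with no subspace isomorphic to $c_0$, that has the following properties.*

(a) *$X$ contains an antiproximinal bounded closed convex set with nonempty interior.*

(b) *There are $k_1,k_2\in\mathcal{PCLSC}(X)$ with bounded domains such that $\partial k_1\parallel\partial k_2$ has empty graph.*

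**Proof.** Let $X$ be the space of Lemma 21, and choose a sequence $(u_n)_{n\ge1}$ every tail of which is dense in $U_X$. Define
$$\Theta x:=x-\sum_n2^{-n-2}\langle x,r_n\rangle u_n.$$
This operator is within $\frac34$ of the identity, and so is invertible. Put $D:=-\Theta(C_1)$, and now give $X$ the equivalent norm whose unit ball is $C_2$.

(a) Let $x^*\in\Sigma(D)\cap\Sigma(C_2)$. Then $-\Theta^{\mathbf T}x^*\in\Sigma(C_1)$, and
$$-\Theta^{\mathbf T}x^*+x^*=\sum_n2^{-n-2}\langle u_n,x^*\rangle r_n.$$
By Lemma 22, $\langle u_n,x^*\rangle\le0$ for all large $n$, and hence $x^*=0$.

If some $x\notin D$ had a nearest point in $D$, at distance $\rho$, then separating $D$ from the interior of $x+\rho C_2$ would give a nonzero element of $\Sigma(D)\cap\Sigma(C_2)$. So $D$ is antiproximinal.

(b) Put $u^*:=\sum_n2^{-n}r_n$, $k_1:=\mathbb I_{-C_1}+u^*$ and $k_2:=\mathbb I_{C_2}$. If $x^*\in\mathcal R(\partial k_1)\cap\mathcal R(\partial k_2)$, then $u^*-x^*\in\Sigma(C_1)$ and $x^*\in\Sigma(C_2)$. This contradicts Lemma 22. $\square$

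**Remark 24.** We have characterized the spaces satisfying the parallel sum theorem only among Banach lattices. We do not know whether (AF) is necessary in general, or whether the conclusions of Theorem 14 hold in every space with the convex point of continuity property. Also, the body $D$ is not asserted to be symmetric, so Theorem 23 does not decide whether a space with two antiproximinal norms in the sense of [4] must contain $c_0$.
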